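# Rank-One Projective Decoding Is as Hard as Context-Free Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

A biaffine dependency parser gives its decoder a score matrix whose rank does not grow with the sentence. We ask how low this rank must be for exact projective decoding to become easy, and show that rank one is not low enough. There is a vocabulary of ten pairs of integers, with arcs scored by multiplication, such that recognition of any fixed context-free language reduces in linear time to finding the weight of the best projective tree. With integers of logarithmic length, the same holds for the best derivation weight under any fixed integer-weighted grammar in Chomsky normal form. We also consider recurrent stacks with continuous state updates, followed by independent head selection. To reproduce the decoder on all real rank-$r$ inputs of length $N$ (a large multiple of four), they need total width $\Theta(rN)$, whatever their depth. No complexity hypothesis is used.

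## 1 Introduction

Neural graph-based parsers lose little accuracy when their decoder is removed and each word simply takes its best-scoring head (Zhang et al., 2017; Schluter, 2019). One explanation would be that the decoding problems these parsers generate are easy. Another would be that the encoder has already solved them. This paper examines both explanations in the worst case.

**The context.** Schluter (2019) argues against the first explanation by a reduction from clique detection, and for the second by simulating Eisner's (1996) algorithm with a recurrent network. Both arguments concern unrestricted score matrices. In the parser of Dozat and Manning (2017), however, a score is an inner product of two vectors of fixed dimension. Hardness for unrestricted matrices says nothing about this case, and a simulation tailored to it might be far smaller.

We therefore ask: *below what rank does projective decoding become easy, or small enough for a fixed recurrent encoder to carry out?*

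The obvious candidate is rank one, where the arc from $h$ to $m$ scores $u_hv_m$ for two numbers $u_h,v_m$. Every word then wants a head with large $u$ or a head with small $u$, or is indifferent. The scores express neither direction nor distance, and independent head selection takes linear time. It turns out that projectivity alone supplies everything else.

**Our contributions.**

1. Dimension can be exchanged for sentence length. Noncrossing perfect matching of $2n$ items under $r$-dimensional integer inner-product scores reduces to rank-one projective decoding of $O(nr)$ words (Theorem 1).

2. One fixed rank-one parser, with ten words and no encoder, is as hard as every fixed context-free language, under linear-time reductions. Integers of logarithmic length suffice for fixed integer-weighted grammars (Theorem 2).

   This gives a converse to Schluter's simulation: the decoder can absorb any fixed finite-state recurrent encoder (Corollary 2.2).

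3. A recurrent stack with continuous updates that replaces the decoder on all real inputs must have width growing linearly with the sentence, already at rank one (Theorem 3).

## 2 Preliminaries

**Projective decoding.** A sentence has words $1,\dots,N$ and a root $0$. A *projective tree* is a spanning arborescence rooted at $0$ in which the *yield* of every word, meaning the word together with its descendants, is an interval. Its arcs do not cross. The root may have any number of dependents.

In a *rank-$r$ sentence*, each position $t$ carries a head vector $u_t\in\mathbb R^r$ and a dependent vector $v_t\in\mathbb R^r$. The arc $(h,m)$ scores $u_h\cdot v_m$. Biaffine scores take this form once the bilinear matrix and bias are absorbed into the vectors. The weight $s(T)$ of a tree is the sum of its arc scores, and $\mathrm{MST}$ is the largest weight of a projective tree. Running times refer to a RAM with words of logarithmic length.

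**The ten words.** Let $\mathcal V$ consist of the following pairs, each with a *quota*. Sentences over $\mathcal V$ have $u_0=100$.

| $(u,v)$ | $\pm(100,-2)$ | $\pm(99,-2)$ | $\pm(98,-2)$ | $\pm(0,2)$ | $\pm(0,1)$ |
|---|---|---|---|---|---|
| quota | 200 | 196 | 192 | 200 | 102 |

The quota of a sentence is the sum of the quotas of its words.

**Matchings.** A *matching* will always mean a noncrossing perfect matching of items $1,\dots,2n$ in a row. Every pair in it consists of an odd and an even item. In an *instance of dimension $r$*, each odd item $i$ has a vector $\mathbf p_i\in\mathbb Z^r$ and each even item $j$ has vectors $\mathbf f_j,\mathbf g_j\in\mathbb Z^r$. The pair $\{i,j\}$ weighs $\mathbf p_i\cdot\mathbf f_j$ if $i<j$, and $\mathbf p_i\cdot\mathbf g_j$ if $i>j$.

**Grammars.** For a weighted grammar, $\mathrm{val}(w)$ is the largest total rule weight of a derivation of $w$, or $-\infty$ if there is none. We use *double Greibach normal form* (Rosenkrantz, 1967; Engelfriet, 1992). Every context-free language without the empty string has a grammar whose rules are *short*, $A\to a$, or *long*, $A\to aB_1\cdots B_\kappa a'$, where $a,a'$ are terminals and $\kappa\ge0$.

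## 3 Related Work

**Hardness of parsing.** Greibach (1973) found a context-free language to which all others reduce by homomorphisms. Gaifman (1965) showed that dependency grammars generate the context-free languages, using lexical ambiguity and rules that prescribe a head's whole sequence of dependents. First-order decoding has neither device. Vishnikin and Okhotin (2025) removed lexical ambiguity from a hardest categorial grammar. Our Section 5 pursues the same aim for matchings, by a different construction.

Abboud et al. (2015) reduced clique detection to recognition of a fixed grammar. Related hardness results survive severe restrictions, such as RNA folding over four symbols (Chang, 2019) and time warping in one dimension (Bringmann and Künnemann, 2015). Low rank has been used to reduce the cost of large state spaces in structured inference (Chiu et al., 2021; Yang et al., 2022). We know of no earlier hardness result for rank-one dependency scores.

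We do not rely on Schluter's (2019) Theorem 1, a cubic bound under the Exponential Time Hypothesis. Its proof treats a running time of $n^{3k-k\epsilon}$ as $n^{o(k)}$, which fails for fixed $\epsilon<3$. Moreover, a refutation of that hypothesis has been announced (OpenAI, 2026), and $(\max,+)$ matrix products now have subcubic algorithms (Alman and Vassilevska Williams, 2026). We therefore state our hardness results as reductions.

**Limits of recurrent models.** Communication arguments bound the width of finite-precision recurrent networks (Bhattamishra et al., 2024). Abelson (1980) studied communication with smooth real messages, and antipodal arguments are standard in nonlinear approximation (DeVore et al., 1989). Section 6 uses these ideas. Its new ingredient is the decoding instance to which they apply.

## 4 Lower Bounds for Rank-One Projective Decoding

**Theorem 1.** *Take a matching instance with $2n$ items, dimension $r$, and entries of absolute value at most an integer $C\ge1$. With $O(nr)$ arithmetic operations one can construct an integer $\Phi$ and a rank-one sentence of $N=6n(r+2)$ words, with integer entries of absolute value $(NC)^{O(1)}$, such that $\mathrm{MST}-\Phi$ is the largest weight of a matching.*

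**Notation.** The sentence consists of $2n$ *runs* of $b\ge7$ words each, so $N=2nb$. Words in odd runs are *keys* and words in even runs are *queries*. The words of an odd run have *levels* $1,\dots,b$ from left to right, and those of an even run have levels $b,\dots,1$. We write $\langle i,\ell\rangle$ for the word of level $\ell$ in run $i$. The root is a key of level $0$. Keys of levels $3,\dots,b-2$ are *inner*.

Let $H(t)$ be the number of keys minus the number of queries among words $1,\dots,t$. A key $t$ has level $H(t)$, a query $t$ has level $H(t)+1$, and $H(t)\equiv t\pmod 2$.

**Constructing the sentence.** There are three parameters $M,W,Y$. Each inner key $t$ carries a *datum* $p_t$, and we put $q_t=W+p_t$. All other keys have $q_t=0$. Each query $t$ of level $4,\dots,b-3$ carries a datum $z_t$, and all other words have $z_t=0$. With $y_t=Y-z_t$, set

$$
(u_t,v_t)=\begin{cases}(-1)^t\,(M-q_t,\;-y_t)&\text{if $t$ is a key,}\\ (-1)^t\,(0,\;y_t)&\text{if $t$ is a query.}\end{cases}
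$$

The parameters will always ensure $y_t\ge1$ and $0\le q_t<M$.

Call an arc *regular* if it leads from a key either to a key at odd distance or to a query at even distance. A regular arc $(h,m)$ scores $y_m(M-q_h)$. Every other arc scores at most $0$. For a given tree, $d_h$ denotes the number of regular arcs leaving $h$.

**Idea of the proof.** We read the sentence as a walk around the tree, as in the classical contour encoding of plane trees. The alternating signs force the walk to move at every word, and there are only just enough edges for this. As a result, every arc changes the level by one, upwards if it points right and downwards if it points left. A penalty on branching then makes each run of keys serve a single run of queries, and the arcs between the two runs add up to an inner product.

**Lemma 1.1.** *Let $T$ be a projective tree with $k$ irregular arcs.*

*(a) At most $12k$ inner keys have $d_h<2$.*

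*(b) Suppose $k=0$. Then neighbouring keys in a run are joined by an arc. Reading away from a key on either side, its dependents come in pairs, a key followed by a query. A key of level $\ell$ has right dependents of level $\ell+1$ and left dependents of level $\ell-1$.*

*Proof.* At most $2k$ queries touch an irregular arc. Every other query is a leaf with a regular incoming arc. Delete these leaves to obtain a tree $T'$ with at most $N/2+2k$ edges.

Let the *anchor* $x_t$ be $t$ if $t\in T'$, and the head of $t$ otherwise. Then $x_t\equiv t\pmod2$ for $0\le t\le N$. Put $x_{N+1}=0$, and let *step* $t$ be the path in $T'$ from $x_{t-1}$ to $x_t$, for $1\le t\le N+1$.

Let $c\ne0$ be a vertex of $T'$ with yield $[\alpha,\beta]$ in $T$. The anchor $x_t$ lies in the subtree of $c$ exactly when $\alpha\le t\le\beta$. So the edge above $c$ is used by steps $\alpha$ and $\beta+1$ and by no others. The steps therefore have total length at most $N+4k$. By parity, each of the first $N$ steps has length at least one.

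Define the *excess* of a step as its length minus one, or as its full length for step $N+1$. Call a step *long* if its excess is positive. The excesses sum to at most $4k$, and a long step of excess $e$ contains at most $e+2\le3e$ vertices. Hence at most $12k$ vertices lie on long steps.

(a) Let $h$ be an inner key on no long step. Both neighbours of $h$ are keys, and both are joined to $h$ by arcs. At least one of them, $c$, is a dependent of $h$.

Suppose $c=h+1$, with yield $[h+1,\beta]$. Step $\beta+1$ uses the edge from $c$ to $h$ and is not long. Thus $\beta<N$ and $x_{\beta+1}=h$, so $\beta+1$ is a deleted query with head $h$. The arcs to $c$ and to $\beta+1$ are regular, giving $d_h\ge2$. If $c=h-1$, the same argument applies to the word just before the yield of $c$.

(b) Now no step is long, which gives the first claim. Also, if $c$ is a key with head $h$, both positions flanking the yield of $c$ are anchored at $h$. Two positions anchored at $h$ are never adjacent, by parity.

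The yield of $h$ is tiled by the positions anchored at $h$ and the yields of its key dependents. These two kinds of tile must therefore alternate, with an anchored position at each end. This gives the pairs.

By induction, the part of a key's yield on either side of that key is *balanced*: it has equally many keys and queries. So the words strictly between $h$ and a key dependent are balanced. The words between $h$ and a query dependent are also balanced, if we include the query and exclude $h$. The formulas for levels in terms of $H$ now give the last claim. □

Call a projective tree *tight* if all its arcs are regular and every inner key has exactly two dependents. A tree *follows* a matching of the runs if the following holds for each pair $\{i,j\}$, with $i$ odd, and each $3\le\ell\le b-2$. The dependents of $\langle i,\ell\rangle$ are

$$
\langle i,\ell+1\rangle,\ \langle j,\ell+1\rangle\quad\text{if }i<j,\qquad\qquad \langle i,\ell-1\rangle,\ \langle j,\ell-1\rangle\quad\text{if }i>j.
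$$

**Lemma 1.2.** *Every tight tree follows a matching, and every matching is followed by a tight tree.*

*Proof.* In a tight tree, Lemma 1.1(b) shows that an inner key has one key dependent and one query dependent, on the same side. One of its neighbours must be its head and the other its key dependent. It follows that all inner keys of a run $i$ have their dependents on the same side.

Suppose this is the right side. The yield of an inner key $\langle i,\ell\rangle$ then consists of that key, the yield of $\langle i,\ell+1\rangle$, and one query of level $\ell+1$. The queries attached to successive inner keys are thus neighbours in the sentence, so they lie in a single run $j>i$. The left side is symmetric.

In both cases $\langle j,4\rangle$ has its head in run $i$. So $i\mapsto j$ is injective, and hence a bijection from odd to even runs. Two crossing pairs would give crossing arcs.

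Conversely, take a matching, and consider a pair $\{i,j\}$ with $i$ odd.

- If $i<j$, attach $\langle i,\ell+1\rangle$ and $\langle j,\ell+1\rangle$ to $\langle i,\ell\rangle$ for $1\le\ell<b$. The two words of level $1$ remain *free*.
- If $i>j$, attach $\langle i,\ell-1\rangle$ and $\langle j,\ell-1\rangle$ to $\langle i,\ell\rangle$ for $1<\ell\le b$. The two words of level $b$ remain free.

The pairs nested immediately inside a pair are of the opposite kind. Attach their free words to $\langle i,b-1\rangle$ in the first case and to $\langle i,2\rangle$ in the second. Outermost pairs are of the first kind, and we attach their free words to the root.

By induction from the inside out, every yield is an interval, and the span of each pair consists of its free query and the yield of its free key. Each arc leads from a key to a word of adjacent level, so it is regular by $H(t)\equiv t$. Inner keys have exactly the required dependents. □

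**The weight of a tree.** Define

$$
\Phi=M\sum_{m=1}^Ny_m-2Y\sum_{h\text{ inner}}q_h+W\sum_{m=1}^Nz_m .
$$

Let $T$ have $k$ irregular arcs. Bounding their scores by $0$ and using $y_m\ge1$ gives

$$
s(T)-\Phi\le-kM-Y\sum_{h\text{ inner}}q_h(d_h-2)+\sum_{(h,m)\text{ regular}}z_mq_h-W\sum_mz_m. \tag{1}
$$

For $k=0$ this is an equality. In that case every query with a datum has an inner head, by Lemma 1.1(b), so

$$
s(T)-\Phi=-Y\sum_{h\text{ inner}}q_h(d_h-2)+\sum_{m:\,z_m\ne0}z_m\,p_{\mathrm{head}(m)}. \tag{2}
$$

**Lemma 1.3.** *Let the data be real numbers of absolute value at most $C\ge1$, and put*

$$
Y=C+1,\qquad W=2NC^2+C+1,\qquad M=N(2C+1)(W+C)+1 .
$$

*Then every tight tree outweighs every other projective tree by at least $1$.*

*Proof.* A tree with an irregular arc weighs at most $M\sum y_m-M$. A tree without one weighs at least

$$M\sum y_m-N(2C+1)(W+C)=M\sum y_m-M+1.$$

Among trees without irregular arcs, every inner key has $d_h\ge2$ by Lemma 1.1(a). The first term of (2) is therefore $0$ for tight trees and at most $-(2NC^2+1)$ for the others. The second term lies in $[-NC^2,NC^2]$. □

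*Proof (of Theorem 1).* Take $b=3r+6$ and the parameters of Lemma 1.3. For $1\le c\le r$, odd $i$ and even $j$, assign the data

$$
p_{\langle i,3c+2\rangle}=\mathbf p_i[c],\qquad z_{\langle j,3c+3\rangle}=\mathbf f_j[c],\qquad z_{\langle j,3c+1\rangle}=\mathbf g_j[c],
$$

and set all other data to zero.

Consider a tight tree and a pair $\{i,j\}$ of the matching it follows. If $i<j$, the query holding $\mathbf f_j[c]$ attaches to the key holding $\mathbf p_i[c]$, while the queries holding $\mathbf g_j$ attach to keys with datum zero. If $i>j$, the roles of $\mathbf f_j$ and $\mathbf g_j$ are exchanged. By (2), the tree weighs $\Phi$ plus the weight of its matching. Lemmas 1.2 and 1.3 complete the proof. □

Lemma 1.1(a) limits what an irregular arc can gain, however long the sentence is. For feasibility questions this lets us use constant parameters.

**Corollary 1.1.** *Suppose every $\mathbf p_i$ has entries in $\{0,-1\}$ and every $\mathbf f_j,\mathbf g_j$ has entries in $\{0,1\}$. With $M=100$ and $W=Y=2$, the constructed sentence is over $\mathcal V$ and has quota $\Phi$. Moreover $\mathrm{MST}\le\Phi$, with equality if and only if some matching has weight $0$.*

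*Proof.* The words and quotas follow by substitution. Since $z_m\ge0$ and $q_h\le W$, the last two terms of (1) have a nonpositive sum. By Lemma 1.1(a), the second term is at most $2\cdot2\cdot2\cdot12k=96k$. Hence $s(T)\le\Phi-4k$.

For $k=0$, both terms of (2) are nonpositive. Inner keys have $q_h\ge1$, so both terms vanish exactly when $T$ is tight and follows a matching of weight $0$. Now apply Lemma 1.2. □

## 5 Decoder Simulation of Context-Free Grammars

**Theorem 2.**

*(a) For every context-free language $L\subseteq\Sigma^*$ there are a string $\pi\in\mathcal V^*$ and a homomorphism $\varphi:\Sigma^*\to\mathcal V^*$ with the following property. A nonempty string $w$ belongs to $L$ if and only if some projective tree on $\pi\varphi(w)$ reaches the quota of that sentence.*

*(b) Fix a grammar in Chomsky normal form with integer rule weights. Computing $\mathrm{val}(w)$ for $|w|=n\ge1$ reduces in $O(n)$ time to computing $\mathrm{MST}$ for one rank-one sentence of $O(n)$ words with $O(\log n)$-bit integer entries.*

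**Idea of the proof.** We encode partly recognised rules as integers, so that combining constituents is addition. An integer is then written in unary, as a row of opening or closing brackets. Each letter becomes a block whose internal matching chooses one of these integers.

**Normalising the grammar.** For (a), take a grammar for $L\setminus\{\varepsilon\}$ in double Greibach normal form, with all weights zero.

For (b), charge the weight of each lexical rule in a derivation to its leaf. Charge the weight of each binary rule to the leftmost leaf of its right child. Every leaf is charged at most twice, so there are finitely many possible totals. The resulting strings of (letter, total charge) pairs form a context-free language, since a nonterminal can carry a pending charge down its left branch.

Put this language in double Greibach normal form. Give each rule the sum of the charges on its terminals, and erase the charges, keeping the heaviest of any rules that become identical. This preserves $\mathrm{val}$. In both cases let $S$ be the start symbol.

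**Integer categories.** Let $V$ exceed the number of nonterminals. Give the nonterminals distinct even *codes* $\nu(A)$ strictly between $2V$ and $4V$. A sum of two or more codes exceeds every code, and a difference of two codes is smaller than every code.

Let $\hat\kappa\ge1$ bound the number of nonterminals on the right of a rule, and put $U=12\hat\kappa V$. If there are $R$ long rules, give them distinct multiples $\mu(\rho)$ of $U$ strictly between $(R+1)U$ and $2(R+1)U$. For each nonterminal $A$, and each long rule $\rho=(A\to aB_1\cdots B_\kappa a')$ and $0\le i\le\kappa$, define the *categories*

$$
[A]=-\nu(A),\qquad[\rho,i]=\mu(\rho)+\sum_{j>i}\nu(B_j),\qquad[\rho,\mathrm{end}]=-\mu(\rho)-\nu(A).
$$

They form a set $\mathcal D$ of distinct nonzero even integers. A letter $a$ may choose from the subset $\mathcal D_a$ consisting of:

- $[A]$ for each rule $A\to a$, with that rule's weight;
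- $[\rho,0]$ for each long rule beginning with $a$, with weight zero;
- $[\rho,\mathrm{end}]$ for each long rule ending with $a$, with that rule's weight.

A *reduction* replaces a positive category and the negative category directly after it by their sum, provided the sum lies in $\mathcal D$.

**Lemma 2.1.** *The only reductions are*

$$[\rho,i]\,[B_{i+1}]\to[\rho,i+1]\qquad\text{and}\qquad[\rho,\kappa]\,[\rho,\mathrm{end}]\to[A].$$

*Hence $\mathrm{val}(w)$ is the largest weight of a choice of categories for the letters of $w$ that reduces to $[S]$.*

*Proof.* Each category is a coarse part, $0$ or $\pm\mu(\rho)$, plus a fine part of absolute value less than $U/3$. In an equation $x+y=z$ between categories, the coarse and fine parts must therefore balance separately. Let $x=[\rho,i]$.

If $y=[B]$, then $z=[\rho,i']$ with $i'>i$, and $\nu(B_{i+1})+\dots+\nu(B_{i'})=\nu(B)$. This forces $i'=i+1$ and $B=B_{i+1}$.

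If $y=[\rho',\mathrm{end}]$, the coarse part $\mu(\rho)-\mu(\rho')$ is too small to be that of a category unless it is zero. Thus $\rho'=\rho$ and $z=[A']$ for some $A'$. The fine parts give $\sum_{j>i}\nu(B_j)=\nu(A)-\nu(A')$, which forces $i=\kappa$ and $A'=A$.

These two reductions assemble the right side of a long rule from left to right. So reductions to $[S]$ describe derivations, with each rule's weight counted once. □

**Constructing the items.** Fix an even $K$ that bounds the absolute values in $\mathcal D$. The item string for $w$ starts with the prefix $e_1\cdots e_{\nu(S)}$. Each letter $a$ then contributes the block

$$
o_1\,o_2\cdots o_{2K+1}\ \ \underbrace{\bullet\cdots\bullet}_{K}\ \ c^a_{2K+1}\cdots c^a_2\,c^a_1 .
$$

The following pairs are *legal*, with the left item written first:

1. $(o_s,\bullet)$ and $(\bullet,c^a_t)$;
2. $(o_s,c^a_t)$, if $t\le K$ and $s-t\in\mathcal D$, or if $t>K$ and $s-t\in\mathcal D_a$;
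3. $(e_s,c^a_s)$.

A legal pair $(o_s,c^a_{K+1})$ has the weight with which $a$ chooses the category $s-K-1$. All other legal pairs weigh zero. A matching is legal if all its pairs are.

**Lemma 2.2.** *For nonempty $w$, the legal matchings of the item string correspond to the choices of categories that reduce to $[S]$, and the correspondence preserves weight.*

*Proof.* In a legal matching the items $e$ and $o$ open pairs, and the items $c$ close them. Two bullets are never paired. Within a block, an opening bullet cannot precede a closing one, because their pairs would cross. So the first $j$ bullets close and the other $K-j$ open, for some $j$.

Once these roles are fixed, the matching is the usual bracket matching. It can be found by cancelling adjacent opening and closing items in any order.

Cancelling the bullets of a block with their partners leaves

$$
o_1\cdots o_{2K+1-j}\ \ c^a_{K+1+j}\cdots c^a_1 .
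$$

These items cancel in pairs $(o_s,c^a_t)$ with constant difference $s-t=\Delta$, where $\Delta=K-2j$. One of the pairs has $t=K+1$. So the pairs inside the block are legal exactly when $\Delta\in\mathcal D_a$, and they then have the weight of that choice. Every $\Delta\in\mathcal D_a$ arises from exactly one $j$.

What remains of the block is the *residue* of $\Delta$. This is $o_1\cdots o_\Delta$ if $\Delta>0$, and $c_{-\Delta}\cdots c_1$ if $\Delta<0$. Its indices are at most $K$, so superscripts no longer matter.

Suppose the residue of $x>0$ is directly followed by that of $y<0$. They cancel in pairs of difference $x+y$. These pairs are legal exactly when $x+y\in\mathcal D$. They weigh zero and leave the residue of $x+y$. This is precisely a reduction.

Continue until no such cancellation is possible. The prefix is now followed by negative residues and then by positive ones. At least one residue remains, since $0\notin\mathcal D$. Positive residues could not be matched, so there are none. If the first negative residue is that of $y$, then $c_{-y}$ is paired with $e_{\nu(S)}$, so $y=[S]$. This uses up the prefix, and no other residue can remain.

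Conversely, a choice that reduces to $[S]$ gives a legal matching by the same cancellations. □

*Proof (of Theorem 2).* The items have a fixed number $r$ of types. Any table $\tau$ of weights on ordered pairs of types gives a matching instance of dimension $r$. Let $\mathbf p_i$ be the unit vector of the type of $i$. For an even item $j$ of type $\theta'$, put $\mathbf f_j[\theta]=\tau(\theta,\theta')$ and $\mathbf g_j[\theta]=\tau(\theta',\theta)$.

For (a), let $\tau$ be $1$ on illegal pairs and $0$ on legal pairs, and negate every $\mathbf p_i$. The matchings of weight $0$ are the legal ones. Corollary 1.1 and Lemmas 2.1 and 2.2 give the equivalence. The prefix and all blocks have even length, so the words that replace a block depend only on its letter. This defines $\pi$ and $\varphi$.

For (b), choose an integer $Z=O(n)$ that bounds the absolute total weight of any set of disjoint legal pairs. Give illegal pairs weight $-2Z-1$. Legal matchings then weigh at least $-Z$, and all others weigh less. Theorem 1 applies with $C=O(n)$. If $\mathrm{MST}-\Phi\ge-Z$, this difference is $\mathrm{val}(w)$. Otherwise $w$ has no derivation. □

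**Corollary 2.1.** *Deciding whether a sentence over $\mathcal V$ reaches its quota is LOGCFL-hard. If it can be done in $O(N^c)$ time with $c\ge1$, then every context-free language can be recognised in $O(n^c)$ time, and $k$-cliques in $n$-vertex graphs can be detected in $O(n^{c(k/3+1)})$ time for every fixed $k\ge3$.*

*Proof.* The reduction in Theorem 2(a) runs in linear time, and it can also be computed in logarithmic space. Abboud et al. (2015, Theorem 1) give a fixed grammar whose recognition in time $T(n)$ yields $k$-clique detection in time $O(T(n^{k/3+1}))$. □

In particular, a ten-word decoder with exponent below that of matrix multiplication would improve on Valiant's (1975) bound for all context-free languages.

**Corollary 2.2.** *Fix a first-order parser with a finite vocabulary and an encoder made of forward and backward recurrent layers, each with finitely many states. Let its arc scores be integers determined by the direction of the arc and the two words with their states. Computing the weight of its best projective tree reduces in linear time to rank-one decoding with $O(\log n)$-bit entries.*

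*Proof.* Treat the root as a word, and label each word with its states in all layers. The correct labelling is unique and can be checked by comparing neighbouring labels. So correctly labelled sentences form a regular language.

The weights of projective trees over labelled words are the derivation weights of a fixed bilexical grammar (Eisner and Satta, 1999). Intersect this grammar with the regular language, erase the labels, and apply Theorem 2(b). □

## 6 The Width of RNN Simulations

We now turn to the second explanation, that the encoder decodes implicitly.

**The model.** A *recurrent stack* has any finite number of layers, each running forwards or backwards over the positions $0,\dots,N$ from a fixed initial state. A layer's state at $t$ is a function of its preceding state, of $(u_t,v_t)$, and of the states of all lower layers at $t$. This update may depend on $t$ and $N$. The *total width* $D$ is the sum of the state dimensions, counting any memory cells.

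Each candidate arc is then scored by an arbitrary function of the positions, inputs and states at its two ends. Every word selects its best head, with ties going to the leftmost.

A word is *determined* if it has the same head in all maximum projective trees. We ask only that the stack select this head for determined words.

**Theorem 3.** *Let $N=4b$ with $b\ge7$, and put $d=r(b-6)$. Suppose that a recurrent stack satisfies one of the following.*

*(i) Its updates are continuous and $D<d$.*

*(ii) Each state coordinate takes at most $2^\beta$ values, $4$ divides $d$, and $\beta D\le0.18\,d$.*

*Then on some real rank-$r$ sentence of length $N$ it selects a wrong head for at least $N/8-2$ determined words. Conversely, a stack with continuous updates and $D=4r(N+1)$ is correct on all determined words.*

*Proof.* Use four runs, with the parameters of Lemma 1.3 for $C=1$. Let $\xi,\eta\in\mathbb R^d$ have norm $1/(2\sqrt N)$. Split each into pieces $\xi_\ell,\eta_\ell\in\mathbb R^r$, for $3\le\ell\le b-4$.

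The first coordinate of $\xi_\ell$ is the datum of $\langle1,\ell\rangle$, and its other coordinates extend that word's head vector to dimension $r$. The first coordinate of $\eta_\ell$ is the datum of $\langle2,\ell+1\rangle$, and its other coordinates extend that word's dependent vector. All other data and added coordinates are zero.

The added coordinates change the weight of any tree by at most $1/4$, so all maximum trees are still tight. There are two matchings:

- Tight trees following $\{1,2\},\{3,4\}$ weigh $\Phi+\xi\cdot\eta$. In them, each inner key of run 3 has its left neighbour as head.
- Tight trees following $\{1,4\},\{2,3\}$ weigh $\Phi$. In them, each such key has its right neighbour as head.

The sign of $\xi\cdot\eta$ thus determines the heads of these $b-4$ words.

Cut the sentence after run 1. The inputs on the left depend only on $\xi$, and those on the right only on $\eta$. Let $\Gamma(\xi)\in\mathbb R^D$ list the states that cross the cut on input $(\xi,\xi)$. These are the forward states at position $b$ and the backward states at position $b+1$.

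We claim that $\Gamma(\xi)=\Gamma(\xi')$ for some $\xi,\xi'$ with $\xi\cdot\xi'<0$.

In case (i), this is the Borsuk–Ulam theorem (Borsuk, 1933): a continuous map from a sphere in $\mathbb R^d$ to $\mathbb R^D$, with $D<d$, identifies two antipodal points.

In case (ii), restrict $\Gamma$ to suitably scaled vectors of $\{-1,1\}^d$. At least $2^{0.82d}$ of them share a value. By Kleitman (1966), a set of such vectors with pairwise Hamming distances at most $d/2$ has at most $\sum_{i\le d/4}\binom di<2^{0.82d}$ elements. So two vectors sharing a value have a negative inner product.

Now run the stack on $(\xi',\xi)$. By induction on the layers, all states left of the cut are as on $(\xi',\xi')$, and all states right of it are as on $(\xi,\xi)$. Hence each inner key of run 3 gives its two neighbours the same scores on $(\xi',\xi)$ as on $(\xi,\xi)$. It cannot select the right neighbour on the first input and the left neighbour on the second, as correctness requires. One of the two inputs therefore has at least $(b-4)/2=N/8-2$ errors.

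For the converse, let one forward and one backward layer copy all the inputs they have read. Score each arc by the weight of the best projective tree containing it. □

The upper bound uses an unrestricted final scorer, and shows that the lower bound has the right order in this model. Schluter's network is consistent with the theorem, because its state grows with the sentence. No stack of fixed width with continuous updates can do the same job, even at rank one and with exact real arithmetic.

## 7 Concluding Remarks

Low rank does not make exact projective decoding easy. Multiplying two small integers per arc already gives a problem as hard as any fixed context-free language, and a recurrent stack of fixed width with continuous updates cannot replace the decoder on all real rank-one inputs. These are worst-case results, with constants that depend on the grammar being simulated. They suggest that the success of structure-free parsers should be explained by the sentences and scores that arise in practice.

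Two questions remain. We have not reduced rank-$r$ *tree* decoding with unrestricted real vectors to rank one at linear cost, since a head may have to share its vector with many dependents. We also do not know whether rank one is equally hard for projective DAGs and digraphs.

## References

Amir Abboud, Arturs Backurs, and Virginia Vassilevska Williams. 2015. If the current clique algorithms are optimal, so is Valiant's parser. In *FOCS*. arXiv:1504.01431.

Harold Abelson. 1980. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27.

Josh Alman and Virginia Vassilevska Williams. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Satwik Bhattamishra, Michael Hahn, Phil Blunsom, and Varun Kanade. 2024. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347.

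Karol Borsuk. 1933. Drei Sätze über die n-dimensionale euklidische Sphäre. *Fundamenta Mathematicae*, 20.

Karl Bringmann and Marvin Künnemann. 2015. Quadratic conditional lower bounds for string problems and dynamic time warping. In *FOCS*.

Yi-Jun Chang. 2019. Hardness of RNA folding problem with four symbols. *Theoretical Computer Science*, 757.

Justin Chiu, Yuntian Deng, and Alexander Rush. 2021. Low-rank constraints for fast inference in structured models. In *NeurIPS*.

Ronald DeVore, Ralph Howard, and Charles Micchelli. 1989. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63.

Timothy Dozat and Christopher Manning. 2017. Deep biaffine attention for neural dependency parsing. In *ICLR*.

Jason Eisner. 1996. Three new probabilistic models for dependency parsing: An exploration. In *COLING*.

Jason Eisner and Giorgio Satta. 1999. Efficient parsing for bilexical context-free grammars and head automaton grammars. In *ACL*.

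Joost Engelfriet. 1992. An elementary proof of double Greibach normal form. *Information Processing Letters*, 44.

Haim Gaifman. 1965. Dependency systems and phrase-structure systems. *Information and Control*, 8.

Sheila Greibach. 1973. The hardest context-free language. *SIAM Journal on Computing*, 2.

Daniel Kleitman. 1966. On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1.

OpenAI. 2026. The Exponential Time Hypothesis is false. Preprint.

Daniel Rosenkrantz. 1967. Matrix equations and normal forms for context-free grammars. *Journal of the ACM*, 14.

Natalie Schluter. 2019. Recurrent models and lower bounds for projective syntactic decoding. In *NAACL-HLT*, pages 251–260.

Leslie Valiant. 1975. General context-free recognition in less than cubic time. *Journal of Computer and System Sciences*, 10.

Maxim Vishnikin and Alexander Okhotin. 2025. Categorial grammars with unique category assignment. arXiv:2505.14559.

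Songlin Yang, Wei Liu, and Kewei Tu. 2022. Dynamic programming in rank space: Scaling structured inference with low-rank HMMs and PCFGs. In *NAACL*.

Xingxing Zhang, Jianpeng Cheng, and Mirella Lapata. 2017. Dependency parsing as head selection. In *EACL*.
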